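# Sharp Thresholds for Uniform Concentration of Quantum Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressive data encodings make the quantum neural tangent kernel exponentially small at any parameter value fixed before the data are drawn. We determine when this concentration holds at all parameter values simultaneously. Consider $n$ qubits, a $t$-design encoding, and $\Lambda$ parameters ranging over a box of radius $r$. We prove a tail bound for the supremum of the kernel over the box. It gives exponential concentration when $\Lambda\log(1+r\sqrt t)\le c\,nt$, and we construct exact designs for which concentration fails when $\Lambda\log(1+r\sqrt t)\ge C\,nt$. For the global loss on the whole parameter space, we also find the leading constants. The threshold is $\Lambda\sim4nt/\log_2t$ for relative-error designs of large order, and $\Lambda\sim4n$ for Haar-random product encodings.

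---

Variational quantum circuits are among the most studied models in quantum machine learning, and concentration of measure is a main obstacle to scaling them up. It causes barren plateaus in expressive circuits [1, 2], and it makes quantum kernels uninformative when the encoding is expressive [3].

The neural tangent kernel [4] describes how a gradient step on one sample changes the prediction on another. Its quantum version, the QNTK, underlies the analytic theory of wide quantum neural networks [5]. Yu, Li, Ye, Lu, Han and Deng [6] proved by a second-moment calculation that expressive encodings drive the QNTK to zero. Zhang *et al.* [7] later bounded its whole spectrum for 2-design inputs. Higher moments give stronger tails for circuit outputs and gradients [8, 9]. These estimates concern one parameter value, chosen independently of the randomness. Trained parameters depend on the data, so the estimates leave open whether the kernel is large elsewhere in the landscape.

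In this paper we strengthen both theorems of Ref. [6] to bounds that are uniform in the parameters, and we find where uniformity ends. We prove the following.

(i) For global and local encodings, taking the supremum over a box of radius $r$ multiplies the $t$-th moment bound by at most $(1+24r\sqrt t)^\Lambda$, for every architecture.

(ii) For exact unitary designs, the resulting condition on $\Lambda$, $r$ and $t$ is optimal up to a constant factor, for both global and local losses.

(iii) For the global loss, its leading constant is optimal for relative-error designs and for product encodings.

*Expressibility of the encoding.*— Let $N=2^n$, and let $\|\cdot\|_q$ denote the Schatten norms. A random sample $x$ is encoded as $|x\rangle=V(x)|0\rangle^{\otimes n}$. Write $\tau^{[t]}=\mathbb E\,(|x\rangle\langle x|)^{\otimes t}$. For Haar-random states this operator is $\tau_{\rm H}^{[t]}$, the projector onto the symmetric subspace divided by $\binom{N+t-1}{t}$.

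As in Refs. [3, 6], the expressibility of a global encoding $\mathbb V$ is measured by
$$\mathcal M^{[t]}_{\mathbb V}=\|\tau^{[t]}-\tau^{[t]}_{\rm H}\|_1 .$$
It vanishes for an exact $t$-design. For a local encoding $\mathbb W$, the measure $\mathcal M^{[t]}_{\mathbb W}$ compares $\tau^{[t]}$ with the moment of a product of $n$ independent Haar-random qubit states. An encoding is a $t$-design with *relative error* $\eta$ if $(1-\eta)\tau_{\rm H}^{[t]}\le\tau^{[t]}\le(1+\eta)\tau_{\rm H}^{[t]}$. This is the state version of the notion in Ref. [10], and it implies $\mathcal M^{[t]}_{\mathbb V}\le\eta$.

*Quantum neural tangent kernel.*— We consider circuits
$$U(\theta)=C_\Lambda e^{i\theta_\Lambda G_\Lambda}\cdots C_1e^{i\theta_1G_1}C_0,$$
with arbitrary fixed unitaries $C_\lambda$ and Hermitian generators satisfying $\|G_\lambda\|_\infty\le1$. For an observable $O$, the output and the QNTK are
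$$f_\theta(x)=\langle x|U^\dagger(\theta)OU(\theta)|x\rangle,\qquad K_\theta(x,x')=\sum_\lambda\partial_\lambda f_\theta(x)\,\partial_\lambda f_\theta(x').$$
The samples $x,x'$ are always independent and identically distributed. For a fixed centre $\theta^0$, define
$$K^*_r=\sup_{\|\theta-\theta^0\|_\infty\le r}|K_\theta(x,x')| .$$

We call a circuit *involutive* if every $G_\lambda^2=1$, as in Ref. [6]. The kernel then has period $\pi$ in each parameter, so $K^*:=K^*_{\pi/2}$ is the supremum over the entire landscape. Our standard observables are $O_{\rm G}=(|0\rangle\langle0|)^{\otimes n}$ for the global loss and $O_{\rm L}=Z_1$ for the local loss.

*Uniform concentration of QNTK.*— We begin with the upper bounds.

**Theorem 1 (Global Encoding).** *For every circuit, every even $t\ge2$, and all $r\ge0$ and $\epsilon>0$,*
$$\Pr\big(K_r^*\ge\epsilon\big)\le\big(1+24r\sqrt t\,\big)^\Lambda\left(\frac{4\Lambda\sigma^2}{\epsilon}\right)^{t},\tag{1}$$
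*where*
$$\sigma^t=\left(\frac{\sqrt{t-1}\,\|O\|_2+(t-2)\|O\|_\infty}{N}\right)^t+\|O\|_\infty^t\,\mathcal M^{[t]}_{\mathbb V}.\tag{2}$$
*For a $t$-design with relative error $\eta$, Ineq. (1) also holds with $\sigma^t=(1+\eta)\,t!\,\|O\|_1^t/N^t$.*

*Proof outline.* Every parameter derivative of $f_\theta$ is the expectation value of a traceless operator, so every derivative of the kernel concentrates. A maximal inequality turns these pointwise estimates into a bound on the supremum. The full proof is in Sec. SII. ∎

At $r=0$ and $t=2$, the bound reads $16\Lambda^2\epsilon^{-2}\big(\operatorname{tr}[O^2]/N^2+\|O\|_\infty^2\mathcal M^{[2]}_{\mathbb V}\big)^2$. This is Theorem 1 of Ref. [6], with an explicit error term and a corrected constant.

The constant 16 cannot be lowered. Take random stabilizer states, $O=Z_1$, $U=\prod_\lambda e^{i\theta_\lambda Y_1}$ and $\theta=0$. Then $|K|=4\Lambda$ with probability $(N+1)^{-2}$, and our bound is $N^{-2}$. The smaller constant in Ref. [6] comes from bounding $\|[O,G]\|_2^2$ by $2\operatorname{tr}[O^2]$ rather than $4\operatorname{tr}[O^2]$.

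**Theorem 2 (Local Encoding).** *For a local encoding, every even $t\ge2$ and every integer $1\le j\le t$, Ineq. (1) holds with*
$$\sigma^t=(j+1)^{-n}\|O\|_{t/j}^t+\|O\|_\infty^t\,\mathcal M^{[t]}_{\mathbb W}.\tag{3}$$

*Proof outline.* The argument is the same, with the pointwise estimate obtained from the largest eigenvalue of the product-state moment operator. See Sec. SII. ∎

The case $r=0$, $t=2$, $j=1$ is Theorem 2 of Ref. [6], with the same correction. For the global loss and a maximally expressive encoding, the choice $j=2$ already improves its pointwise rate from $4^{-n}$ to $9^{-n}$. This parallels the $3^{-n}$ variance bound for fidelity kernels [3].

The usual route to a uniform statement combines design moments with a union bound over circuits [10, 11]. Here a grid of accuracy $\epsilon$ would have $(\Lambda/\epsilon)^{O(\Lambda)}$ points. In Ineq. (1), the cost per parameter depends on neither $\Lambda$ nor $\epsilon$, and it tends to one as $r\to0$. Bounding a supremum by an $L^t$ norm goes back to Nikol'skii [12], and Dartois and McKenna [13] use a related moment method for random tensors.

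*Optimality of the bounds.*— Define
$$\Xi=\frac{\Lambda}{t}\log_2\big(1+r\sqrt t\,\big),$$
and put $p=1$ for $O_{\rm L}$ and $p=2$ for $O_{\rm G}$. Suppose that the encoding is an exact $t$-design and that $t,\Lambda=2^{o(n)}$. Theorem 1 then gives $K^*_r\le2^{24\Xi+o(n)}N^{-p}$ with probability tending to one. The next theorem shows that exponential growth in $\Xi$ does occur.

**Theorem 3 (Exact Designs).** *There are absolute constants $c,C>0$ with the following property. Let $t\ge2$ and $0<r\le\pi/2$. Let $M$ be a power of two with $2\le M\le N/2$, and suppose that $\Xi\ge C\log_2(tM)$. For each of $O_{\rm L}$ and $O_{\rm G}$, there are an exact unitary $t$-design encoding and an involutive circuit with at most $\Lambda$ parameters such that, for $\theta^0=0$,*
$$\Pr\big(K^*_r\ge c\,(M/N)^p\big)\ge1-C/M .$$

*Proof outline.* We replace some phases of a Haar-random state by phases that have the same low moments but depend on few angles. The circuit can undo them, and many small amplitudes then add coherently. The full proof is in Sec. SIII. ∎

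Thus, for $t,\Lambda=2^{o(n)}$, the kernel is exponentially small on the whole box if $\Xi\le n/25$. It can be of constant size once $\Xi$ exceeds a constant multiple of $n$. In particular:

- Concentration on the entire landscape is guaranteed up to $\Lambda=\Theta(nt/\log t)$ parameters, and no further.
- For $\Lambda\gg nt$, it is guaranteed up to radius $r=\Theta(n\sqrt t/\Lambda)$, and no further. Under the 2-design hypothesis of Ref. [6], this radius is $\Theta(n/\Lambda)$.

For the global loss we can also identify the leading constants.

**Theorem 4 (Sharp Thresholds).** *Let $O=O_{\rm G}$, consider involutive circuits, and fix $\gamma>0$. Each bound on $K^*$ below holds with probability tending to one as $n\to\infty$.*

*(a) Global encoding. Fix $0<\beta\le1$ and an even $t\ge t_0(\gamma)$, and put $\Lambda_*=4nt/\log_2t$.*

- *For every circuit with $\Lambda\le\beta\Lambda_*$ and every $t$-design with relative error at most 1, we have $K^*\le4^{-(1-\beta-\gamma)n}$.*
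- *For some circuit with $\Lambda\le(\beta+\gamma)\Lambda_*$ and some $t$-design with relative error $O_t(2^{-\beta n})$, we have $K^*\ge c\,4^{-(1-\beta)n}$. Here $c>0$ is an absolute constant.*

*(b) Local encoding. Let the qubits be independent and Haar random.*

- *For every circuit with $\Lambda\le(4-\gamma)n$, we have $K^*\le2^{-\Omega_\gamma(n)}$.*
- *For a circuit of one- and two-qubit gates with $4n-1$ parameters, we have $K^*\ge1/40$.*

*Proof outline.* The upper bounds follow from Theorems 1 and 2. For the lower bound in (a), we allow the phases to have a few wrong moments and dilute these by a random shift. For (b), we align the circuit with both samples in superposition. The full proof is in Sec. SIV. ∎

Part (a) gives the worst-case decay exponent at every parameter count. For large $t$, the exponent falls linearly from its pointwise value and reaches zero at $\Lambda_*$.

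*Discussion and Conclusion.*— We have extended the concentration theorems of Ref. [6] from one parameter value to whole regions, and located the boundary of this extension. Below the threshold, no choice of parameters gives a large kernel value, even if the choice is made with full knowledge of the data. Above it, expressibility of order $t$ alone cannot exclude such a choice.

The lower bounds are worst-case statements, and they do not show that an optimizer finds the exceptional parameters. The circuits in Theorems 3 and 4(a) use nonlocal diagonal generators obtained by the probabilistic method. It remains open whether two-qubit gates attain the same thresholds. We have also determined the threshold for exact designs only up to a constant factor.

## References

[1] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Nat. Commun. **9**, 4812 (2018).

[2] Z. Holmes, K. Sharma, M. Cerezo, and P. J. Coles, PRX Quantum **3**, 010313 (2022).

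[3] S. Thanasilp, S. Wang, M. Cerezo, and Z. Holmes, Exponential concentration in quantum kernel methods, arXiv:2208.11060.

[4] A. Jacot, F. Gabriel, and C. Hongler, Adv. Neural Inf. Process. Syst. **31** (2018).

[5] J. Liu, K. Najafi, K. Sharma, F. Tacchino, L. Jiang, and A. Mezzacapo, Phys. Rev. Lett. **130**, 150601 (2023).

[6] L.-W. Yu, W. Li, Q. Ye, Z. Lu, Z. Han, and D.-L. Deng, Expressibility-induced concentration of quantum neural tangent kernels, arXiv:2311.04965.

[7] K. Zhang, J. Liu, L. Liu, L. Jiang, M.-H. Hsieh, and D. Tao, The curse of random quantum data, arXiv:2408.09937.

[8] R. A. Low, Large deviation bounds for $k$-designs, Proc. R. Soc. A **465**, 3289 (2009).

[9] D. García-Martín, M. Larocca, and M. Cerezo, Quantum neural networks form Gaussian processes, arXiv:2305.09957.

[10] F. G. S. L. Brandão, A. W. Harrow, and M. Horodecki, Local random quantum circuits are approximate polynomial-designs, arXiv:1208.0692.

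[11] F. G. S. L. Brandão, W. Chemissany, N. Hunter-Jones, R. Kueng, and J. Preskill, Models of quantum complexity growth, arXiv:1912.04297.

[12] S. M. Nikol'skii, Trudy Mat. Inst. Steklov **38**, 244 (1951).

[13] S. Dartois and B. McKenna, A moment-based approach to the injective norm of random tensors, arXiv:2603.01342.

[14] Y. Nakata, M. Koashi, and M. Murao, Generating a state $t$-design by diagonal quantum circuits, arXiv:1311.1128.

[15] J. T. Iosue, T. C. Mooney, A. Ehrenberg, and A. V. Gorshkov, Projective toric designs, quantum state designs, and mutually unbiased bases, arXiv:2311.13479.

[16] A. G. D'yachkov and V. V. Rykov, On a coding model for a multiple-access adder channel, Probl. Inf. Transm. **17** (1981).

[17] N. Alon, O. Goldreich, and Y. Mansour, Almost $k$-wise independence versus $k$-wise independence, Inf. Process. Lett. **88**, 107 (2003).

[18] P. Erdős, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. **51**, 898 (1945).

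[19] P. Erdős and P. Tetali, Representations of integers as the sum of $k$ terms, Random Struct. Algorithms **1**, 245 (1990).

---

# Supplemental Materials

## SI. Techniques used in the proofs

### A. A maximal inequality

For a random element $X$ of a normed space, write $\|X\|_{L^t}=(\mathbb E\|X\|^t)^{1/t}$.

**Lemma 1.** *Let $F$ be a random smooth real function on $\mathbb R^\Lambda$, and let $t\ge1$. Suppose that $\|\partial^\alpha F(\theta)\|_{L^t}\le\kappa^{|\alpha|}S$ for every $\theta$ and every multi-index $\alpha$. Then*
$$\mathbb E\sup_{\|\theta-\theta^0\|_\infty\le r}|F(\theta)|^t\le(1+6\kappa r\sqrt t\,)^\Lambda S^t .$$

*Proof.* We first treat one variable. We allow $F$ to take values in a Banach space, and assume only that $\|F(s)\|_{L^t}\le S$ and $\|F''(s)\|_{L^t}\le\kappa^2S$ for all real $s$. Take the centre to be 0. Put $h=1/(\kappa\sqrt t)$ and $u=r/h$, and suppose for now that $u\le1/2$. Write
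$$F(s)=F(0)+sF'(0)+R(s),\qquad R(s)=\int_0^s(s-y)F''(y)\,dy .$$

The vectors $A_\pm=F(0)\pm hF'(0)=F(\pm h)-R(\pm h)$ satisfy $\|A_\pm\|_{L^t}\le(1+\frac1{2t})S$. Hence $\mathbb E\|A_\pm\|^t\le\sqrt e\,S^t$. Since $F(0)\pm rF'(0)=(1-u)F(0)+uA_\pm$, convexity gives
$$\sup_{|s|\le r}\|F(0)+sF'(0)\|^t\le(1-u)\|F(0)\|^t+u\|A_+\|^t+u\|A_-\|^t .$$
The right side has expectation at most $(1+2.3u)S^t$.

For the remainder, $\sup_{|s|\le r}\|R(s)\|\le\int_{-r}^r(r-|y|)\|F''(y)\|\,dy$. This has $L^t$ norm at most $r^2\kappa^2S=u^2S/t$. Minkowski's inequality now yields
$$\mathbb E\sup_{|s|\le r}\|F(s)\|^t\le(1+2.3u)\,e^{u^2}S^t\le(1+4u)S^t,$$
where we used $e^{u^2}\le1+0.6u$ on $[0,1/2]$.

For $u>1/2$, split the interval into $\lceil2u\rceil$ equal pieces and add the bounds. The total is $(\lceil2u\rceil+4u)S^t$. In all cases, therefore, the expectation is at most $\Gamma S^t$ with $\Gamma=1+6u$.

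For several variables, we prove by induction on $j$ that, for all $\alpha$ and $\theta$,
$$\Big\|\sup_{s\in[-r,r]^j}|\partial^\alpha F(\theta+(s,0))|\Big\|_{L^t}\le\Gamma^{j/t}\kappa^{|\alpha|}S .$$
The case $j=0$ is the hypothesis. For the inductive step, regard $\partial^\alpha F$ as a function of coordinate $j+1$ with values in $C([-r,r]^j)$. The induction hypothesis for $\alpha$ and for $\alpha+2e_{j+1}$ gives the two assumptions of the one-variable case, which supplies one more factor $\Gamma^{1/t}$. Taking $j=\Lambda$ and $\alpha=0$ finishes the proof. ∎

### B. Haar moments

**Lemma 2.** *Let $A$ be traceless and Hermitian, let $|x\rangle$ be Haar random, and let $t\ge2$ be even. Then*
$$\|\langle x|A|x\rangle\|_{L^t}\le\big(\sqrt{t-1}\,\|A\|_2+(t-2)\|A\|_\infty\big)/N .$$

*Proof.* Assume $A\neq0$. Put $a=\|A\|_2$, $b=\|A\|_\infty$ and $d=\sqrt{t-1}\,a+(t-2)b$. Expanding the symmetric projector in permutations gives
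$$\mathbb E\langle x|A|x\rangle^t=\frac{m_t}{N(N+1)\cdots(N+t-1)},\qquad m_s=\sum_{\pi\in S_s}\ \prod_{\text{cycles }\omega\text{ of }\pi}\operatorname{tr}A^{|\omega|}.$$
We have $m_0=1$ and $m_1=0$. Splitting off the cycle that contains $s$ gives
$$m_s=\sum_{k=2}^s\frac{(s-1)!}{(s-k)!}\operatorname{tr}[A^k]\,m_{s-k}.$$
Also $|\operatorname{tr}A^k|\le a^2b^{k-2}$. If $2\le s\le t$ and $|m_j|\le d^j$ for all $j<s$, then
$$|m_s|\le(t-1)a^2d^{s-2}\sum_{j\ge0}\Big(\frac{(t-2)b}{d}\Big)^j=\sqrt{t-1}\,a\,d^{s-1}\le d^s .$$
By induction, $|m_t|\le d^t$. ∎

### C. Two circuit constructions

*Doubling.* Let $G^2=1$, and let $Z$ act on an additional *branch* qubit. The gate $e^{i\theta G}e^{i\theta'G\otimes Z}$ acts as $e^{i(\theta+\theta')G}$ on branch 0 and as $e^{i(\theta-\theta')G}$ on branch 1. Replace every rotation of a circuit by such a pair. The doubled circuit can run the original one with any two angle vectors on the two branches. It has twice as many parameters and needs no larger range of angles.

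*Readout.* The terms of the sum defining $K$ may cancel. The next lemma isolates one of them. Let $O=|0\rangle\langle0|_1\otimes\Pi$ for a projector $\Pi$, or let $O=Z_1$ and $\Pi=1$. For a circuit $U$ at a given parameter value, put
$$\zeta(x)=\langle x|U^\dagger\big(|0\rangle\langle1|_1\otimes\Pi\big)U|x\rangle .$$

**Lemma 3.** *Apply $e^{i\vartheta_1Z_1}e^{i\vartheta_2Y_1}e^{i\vartheta_3Z_1}$ after $U$. For some choice of the new angles in $[-\pi/4,\pi/4]$, the kernel of the extended circuit satisfies $|K(x,x')|\ge2|\zeta(x)\zeta(x')|$. The same holds if each $Z_1$ rotation is split into several independently parametrized rotations.*

*Proof.* Set $(\vartheta_1,\vartheta_2,\vartheta_3)=(\vartheta,0,-\vartheta)$. The added gates multiply to the identity, so the derivatives in the old parameters do not depend on $\vartheta$. The derivatives in the angles of the $Z_1$ rotations vanish, because $[O,Z_1]=0$.

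For $O=|0\rangle\langle0|_1\otimes\Pi$, we have
$$i\big[O,\,e^{i\vartheta Z_1}Y_1e^{-i\vartheta Z_1}\big]=e^{2i\vartheta}|0\rangle\langle1|_1\otimes\Pi+\text{h.c.}$$
So $\partial_{\vartheta_2}f(x)=2\operatorname{Re}[e^{2i\vartheta}\zeta(x)]$, and
$$K=\text{const}+2\operatorname{Re}\big[e^{4i\vartheta}\zeta(x)\zeta(x')\big].$$
As $\vartheta$ ranges over $[-\pi/4,\pi/4]$, the last term takes both values $\pm2|\zeta(x)\zeta(x')|$. One of them gives the claim. For $O=Z_1$, the oscillating term is four times as large. ∎

## SII. Proof of Theorems 1 and 2: Uniform concentration of QNTK

Let $|\alpha|\ge1$ and $A=\partial^\alpha[U^\dagger(\theta)OU(\theta)]$. The operator $A$ is obtained from $O$ by unitary conjugations and $|\alpha|$ maps of the form $B\mapsto i[B,G_\lambda]$. It is therefore Hermitian and traceless, and $\|A\|_q\le2^{|\alpha|}\|O\|_q$ for $1\le q\le\infty$. We claim that, for each stated value of $\sigma$,
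$$\|\partial^\alpha f_\theta(x)\|_{L^t}\le2^{|\alpha|}\sigma .\tag{S1}$$

Since $t$ is even, the $t$-th power of the left side equals $\operatorname{tr}[A^{\otimes t}\tau^{[t]}]$. Replacing $\tau^{[t]}$ by its global or local Haar value changes this by at most $\|A\|_\infty^t\mathcal M^{[t]}$.

*Global encoding.* Lemma 2 now gives (S1) with Eq. (2). For a design with relative error $\eta$, we use instead
$$\operatorname{tr}[A^{\otimes t}\tau^{[t]}]\le\|A\|_1^t\,\|\tau^{[t]}\|_\infty\le(1+\eta)\,t!\,\|A\|_1^t/N^t .$$

*Local encoding.* The symmetric subspace of $j$ qubits has dimension $j+1$. So the $j$-th moment operator of a Haar-random product state has norm $(j+1)^{-n}$. Put $q=t/j\ge1$. Jensen's inequality gives $|\langle x|A|x\rangle|^q\le\langle x|\,|A|^q|x\rangle$. For Haar-random product states it follows that
$$\mathbb E|\langle x|A|x\rangle|^t\le\mathbb E\,\langle x|\,|A|^q|x\rangle^j\le(j+1)^{-n}\|A\|_q^t .$$
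This proves (S1) with Eq. (3).

*The kernel.* Leibniz's rule, the independence of $x$ and $x'$, and (S1) give, for every $\alpha$ including $\alpha=0$,
$$\|\partial^\alpha K_\theta\|_{L^t}\le\sum_\lambda\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}\|\partial^{\alpha'}\partial_\lambda f_\theta\|_{L^t}\,\|\partial^{\alpha-\alpha'}\partial_\lambda f_\theta\|_{L^t}\le4^{|\alpha|}\cdot4\Lambda\sigma^2 .$$
Apply Lemma 1 with $\kappa=4$ and $S=4\Lambda\sigma^2$. Markov's inequality then gives Ineq. (1). ∎

## SIII. Proof of Theorem 3: Optimality for exact designs

Designs are built from random phases in Refs. [14, 15]. Our random sign patterns are in the spirit of random codes for the adder channel [16]. The correction from approximate to exact moments follows the idea of Ref. [17].

### A. Rephased encodings

Let $M=2^\ell$ and $D=N/(2M)$, and write $\mathbb C^N=\mathbb C^M\otimes\mathbb C^2\otimes\mathbb C^D$. Label the basis of $\mathbb C^M$ by $k=(a,m)$, where $a\in\{0,1\}$ is the value of qubit 1. The middle factor is the branch qubit, with value $b$. A vector $z$ then consists of blocks $z_{k,b}\in\mathbb C^D$. We call the first coordinate of each block *marked*.

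Let $\nu$ be a probability measure on the torus $(\mathbb R/2\pi\mathbb Z)^M$, and write $\hat\nu(v)=\int e^{iv\cdot\phi}d\nu(\phi)$ for $v\in\mathbb Z^M$. Draw independently a Haar unitary $V_0$ and phase vectors $\phi^0,\phi^1\sim\nu$. Put $z=V_0|0\rangle^{\otimes n}$. The *rephased encoding* is $V=RQV_0$, where the diagonal unitaries $Q$ and $R$ depend on the loss.

- *Local loss.* $Q$ multiplies each block $z_{(1,m),b}$ by the phase that makes $\langle z_{(0,m),b},z_{(1,m),b}\rangle$ nonnegative. $R$ multiplies block $(k,b)$ by $e^{i\phi_k^b}$. We take $\Pi=1$.
- *Global loss.* $Q$ makes each marked coordinate of $z$ nonnegative. $R$ multiplies the marked coordinate of block $(k,b)$ by $e^{i\phi^b_k}$. Both fix all other coordinates. We take $\Pi=|u\rangle\langle u|$, where $|u\rangle$ is the uniform superposition over $(m,b)$ tensored with the first basis vector of $\mathbb C^D$. A final layer of fixed Hadamard gates converts $|0\rangle\langle0|_1\otimes\Pi$ into $O_{\rm G}$.

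Suppose that $\hat\nu(v)=0$ whenever $0<\|v\|_1\le2t$. Then $V$ is an exact unitary $t$-design. Indeed, given $V_0$, each entry of $V^{\otimes t}\otimes\bar V^{\otimes t}$ is a trigonometric monomial of total degree at most $2t$ in the phases. Its mean is unchanged if we make the phases uniform. In that case $RQ$ has the law of $R$ for every $V_0$, so $V$ is Haar distributed.

Now let $x$ and $x'$ have phase vectors $(\phi^0,\phi^1)$ and $(\phi'^0,\phi'^1)$. Let $\Delta$ multiply block $(k,0)$ by $e^{-i\phi^0_k}$ and block $(k,1)$ by $e^{-i\phi'^1_k}$. Thus $\Delta$ undoes the phases of $x$ on branch 0 and those of $x'$ on branch 1.

**Lemma 4.** *Suppose that the rephased encoding is an exact 2-design (local loss), or a 1-design with relative error at most 1 (global loss). With probability $1-O(1/M)$, every unitary $U$ that equals $\Delta$ up to one phase per branch satisfies*
$$|\zeta(x)|,\ |\zeta(x')|\ge c\,(M/N)^{p/2}.$$
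*All constants are absolute.*

*Proof.* By symmetry it suffices to treat $x$. Write $z=g/\|g\|$, where $g$ has independent standard complex Gaussian entries. By Chebyshev's inequality, $\|g\|^2\le2N$ except with probability at most $1/N$.

*Local loss.* The branch phases cancel in $\zeta$, and
$$\zeta(x)=\sum_m|\langle z_{(0,m),0},z_{(1,m),0}\rangle|+\xi,$$
where $\xi$ is the contribution of branch 1.

The $M/2$ variables $|\langle g_{(0,m),0},g_{(1,m),0}\rangle|$ are independent. Each is distributed as the norm of a Gaussian vector in $\mathbb C^D$ times the modulus of an independent Gaussian. So each has second moment $D$ and mean at least $\frac\pi4\sqrt D$. Their sum is at least $M\sqrt D/4$, except with probability $O(1/M)$. The first term of $\zeta(x)$ is then at least $\frac18\sqrt{M/(2N)}$.

Next, $\xi=\langle x|B|x\rangle$ for a traceless operator $B$ with $\|B\|_2^2=N/4$. This operator depends only on $\phi'^1$, so it is independent of $x$. The 2-design property gives $\mathbb E|\xi|^2=\|B\|_2^2/[N(N+1)]\le1/N$. Hence $|\xi|\le\frac1{16}\sqrt{M/(2N)}$, except with probability $O(1/M)$.

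*Global loss.* Here $|\zeta(x)|=|A_0A_1|$, where $A_a=\langle a,u|U|x\rangle$. The contribution of branch 0 to $A_a$ has modulus $M^{-1/2}$ times the sum of the moduli of $M/2$ marked coordinates of $z$. A standard complex Gaussian has mean modulus $\sqrt\pi/2$. So this contribution is at least $\frac14\sqrt{M/(2N)}$, except with probability $O(1/M)$.

The contribution of branch 1 has modulus $|\langle v|x\rangle|$, where $\|v\|^2=1/2$ and $v$ depends only on $\phi'^1$. Its second moment is at most $1/N$. It is therefore at most $\frac18\sqrt{M/(2N)}$, except with probability $O(1/M)$. The triangle inequality gives $|A_a|\ge\frac18\sqrt{M/(2N)}$ for $a=0,1$. ∎

### B. Exact phase moments from few angles

**Lemma 5.** *Let $0<\rho\le\pi/2$ and $L=\lceil4t\ln(8tM^2)/\ln(1+t\rho^2/6)\rceil$. There are vectors $w(k)\in\{\pm1\}^L$ and a probability measure $\nu$ such that:*

1. *$\hat\nu(v)=0$ whenever $0<\|v\|_1\le2t$.*
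2. *With $\nu$-probability at least $1-1/M$, there is $s\in[-\rho,\rho]^L$ with $\phi_k=s\cdot w(k)$ for all $k$.*

*Proof.* Choose the $w(k)$ independently and uniformly. Let $s_1,\dots,s_L$ be independent, each a sum of two independent uniform variables on $[-\rho/2,\rho/2]$. Their characteristic functions are nonnegative. So, for fixed $w$, the law $\mu$ of $(s\cdot w(k))_k$ has $\hat\mu\ge0$. If $v$ has $j$ nonzero entries, Hölder's inequality gives
$$\mathbb E_w\,\hat\mu(v)=\Big(\mathbb E\prod_k\cos(v_ks_1)\Big)^L\le\Big(\sup_{q=1,2,\dots}\mathbb E|\cos(qs_1)|^j\Big)^L .$$

Condition on one summand of $s_1$. Then $qs_1$ is uniform on an interval of length $q\rho$. Its distance $d$ from $\pi\mathbb Z$ has density at most
$$\frac{2\lceil q\rho/\pi\rceil}{q\rho}\le\max\Big(\frac2\rho,\frac4\pi\Big)=\frac2\rho .$$
Also $|\cos(qs_1)|\le e^{-d^2/2}$, which decreases in $d$. Therefore
$$\mathbb E|\cos(qs_1)|^j\le\int_0^1e^{-j\rho^2y^2/8}dy\le\int_0^1\Big(1+\frac{j\rho^2y^2}{12}\Big)^{-3/2}dy=\Big(1+\frac{j\rho^2}{12}\Big)^{-1/2}.$$

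For $j\le2t$, concavity gives $\ln(1+j\rho^2/12)\ge\frac j{2t}\ln(1+t\rho^2/6)$. Hence $\mathbb E_w\hat\mu(v)\le(8tM^2)^{-j}$. At most $(4tM)^j$ vectors with $\|v\|_1\le2t$ have $j$ nonzero entries. So for some choice of $w$,
$$\delta:=\sum_{0<\|v\|_1\le2t}\hat\mu(v)\le\sum_{j\ge1}(2M)^{-j}\le1/M .$$

Let $d\phi$ be the uniform probability measure on the torus, and put
$$h(\phi)=\sum_{0<\|v\|_1\le2t}\hat\mu(v)\,[1-\cos(v\cdot\phi)].$$
This function is nonnegative and has integral $\delta$. For $0<\|v\|_1\le2t$, its Fourier coefficient at $v$ is $-\hat\mu(v)$. The measure $\nu=(\mu+h\,d\phi)/(1+\delta)$ therefore has both properties. ∎

### C. The circuit

Apply Lemma 5 with $\rho=\max(r,t^{-1/2})$. The rephased encoding is then an exact unitary $t$-design.

On $\mathbb C^M$, take the $L$ generators $G_i=\sum_kw_i(k)|k\rangle\langle k|$, which satisfy $G_i^2=1$. Double this circuit. With probability at least $1-2/M$, it implements $\Delta$ with angles in $[-\rho,\rho]$. Append the readout gates. By Lemmas 3 and 4, with probability $1-O(1/M)$ some choice of angles gives $|K|\ge c(M/N)^p$.

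To bring all angles into $[-r,r]$, repeat each rotation of the doubled circuit $\lceil\rho/r\rceil$ times, and each readout $Z_1$ rotation $\lceil\pi/(4r)\rceil$ times. Both lemmas still apply. The number of parameters is
$$2L\lceil\rho/r\rceil+2\lceil\pi/(4r)\rceil+1=O\!\left(\frac{t\ln(tM)}{\ln(1+r\sqrt t\,)}\right).$$

To check this estimate, put $y=r\sqrt t$.

- If $y\ge1$, then $\rho=r$, and $\ln(1+y^2/6)$ is at least a constant times $\ln(1+y)$.
- If $y<1$, then $L=O(t\ln(tM))$ and $\lceil\rho/r\rceil\le2/y\le2/\ln(1+y)$.
- In both cases the readout uses $O(1/r)$ parameters, and $1/r\le\sqrt t/\ln(1+y)$.

The count is therefore at most $\Lambda$ when $\Xi\ge C\log_2(tM)$ with $C$ large enough. ∎

## SIV. Proof of Theorem 4: Sharp thresholds

### A. Upper bounds

For (a), use the relative-error form of Theorem 1 with $r=\pi/2$. It gives $\sigma^2=O_t(4^{-n})$. For large $t$ we have $\log_2(1+12\pi\sqrt t)\le\frac12(1+\gamma/2)\log_2t$. If $\Lambda\le\beta\Lambda_*$, it follows that $(1+12\pi\sqrt t)^\Lambda\le4^{(\beta+\gamma/2)nt}$. Hence
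$$\Pr\big(K^*\ge4^{-(1-\beta-\gamma)n}\big)\le\big(O_t(n)\,4^{-\gamma n/2}\big)^t\to0 .$$

For (b), choose an even $t=t(\gamma)$ with $(1+12\pi\sqrt t)^{4-\gamma}\le(t+1)^2/4$. Theorem 2 with $j=t$ gives $\sigma^{2t}=(t+1)^{-2n}$. If $\Lambda\le(4-\gamma)n$, then
$$\Pr\big(K^*\ge4\Lambda\,2^{-n/t}\big)\le4^{-n}\cdot2^n\to0 .$$

### B. Lower bound for global encoding

Identify the labels $k$ with $\mathbb F_2^\ell$, and identify a multiset $T$ of labels with its multiplicity vector. Write $T\oplus y$ for its translate by $y\in\mathbb F_2^\ell$.

We use the Erdős–Littlewood–Offord theorem [18]. It states that a sum of $j$ nonzero reals with independent uniform signs takes any given value with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}$. This quantity is at most $(j+1)^{-1/2}$. The counting below resembles the disjoint-representation argument of Ref. [19].

**Lemma 6.** *Fix $t\ge7$, let $\ell$ be large, and put $L=\lceil2\ell(t+2)/\log_2(t+1)\rceil$. Given $w:\mathbb F_2^\ell\to\{\pm1\}^L$, let $\nu$ be the law of*
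$$\phi_k=s_0+s\cdot w(k\oplus y),$$
*where $(s_0,s)\in[-\pi,\pi]^{L+1}$ and $y\in\mathbb F_2^\ell$ are uniform and independent. For some $w$, every multiset $T$ of size at most $t$ satisfies*
$$\sum_{T'\neq T}|\hat\nu(T'-T)|=O_t(1/M),$$
*where the sum runs over multisets $T'$.*

*Proof.* Averaging over $s_0$ removes all terms with $|T'|\ne|T|$. Fix $T$. A *candidate* is a pair $(y,T'')$ with $|T''|=|T|$ and $v:=T''-(T\oplus y)\ne0$. It is a *collision* if $\sum_kv_kw(k)=0$. Averaging over $s$ and $y$ shows that the sum in the lemma equals the number of collisions divided by $M$. We must find $w$ for which every $T$ has $O_t(1)$ collisions.

Call a sequence of candidates *fresh* if the support of each vector $v$ contains a point outside the supports of the earlier vectors. Call such points *new*. Choose $w$ uniformly at random.

Fix a fresh sequence of length at most $t$, and consider its extensions by one candidate with exactly $j\ge1$ new points. There are $M$ choices of $y$. Each element of $T''$ lies in $T\oplus y$, lies in an earlier support, or is new. So there are $O_t(M^{1+\min(j,t)})$ such extensions.

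Condition on the values of $w$ on the earlier supports. These determine whether the earlier candidates are collisions. By the Erdős–Littlewood–Offord theorem, applied in each of the $L$ coordinates, the added candidate is a collision with probability at most
$$(j+1)^{-L/2}\le M^{-2-\min(j,t)}.$$
For $j\ge t$, this inequality is immediate from the choice of $L$. For $1\le j\le t$, it follows from
$$(t+2)\,\frac{\log_2(j+1)}{\log_2(t+1)}\ge j+2 .$$
The latter holds at $j=t$, holds at $j=1$ because $t\ge7$, and holds in between by concavity.

Each extension therefore multiplies the expected number of fresh sequences of collisions by $O_t(1/M)$. There are $O_t(M^t)$ multisets $T$. The expected number of fresh sequences of $t+1$ collisions, summed over all $T$, is thus $O_t(1/M)$. For large $\ell$, some $w$ has no such sequence.

Fix this $w$ and any $T$, and take a maximal fresh sequence of collisions. It has length at most $t$, so its supports cover at most $2t^2$ points. By maximality, every collision vector is supported on these points. Hence there are $O_t(1)$ collision vectors.

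Each collision vector $v$ is nonzero and has sum zero, so it has a negative entry. That entry must lie in $T\oplus y$, which leaves at most $t$ values of $y$. Finally, $v$ and $y$ determine $T''$. So there are $O_t(1)$ collisions. ∎

*The encoding.* Put $\ell=\lfloor\beta n\rfloor-1$. Use the measure $\nu$ of Lemma 6 in the rephased encoding for the global loss. The coordinates of $|x\rangle$ have the moduli of a Haar-random state. Their phases are independent of the moduli. The marked phases are $\phi^0$ and $\phi^1$, and the others are independent and uniform.

Let $|T\rangle$ be the orthonormal occupation basis of the symmetric subspace, indexed by multisets of $t$ coordinates. Then
$$\langle T|\big(|x\rangle^{\otimes t}\big)=P_T\,e^{iT\cdot\arg x},$$
where $P_T\ge0$ depends only on the moduli. Comparison with Haar-random states gives $\mathbb EP_T^2=1/d_t$, where $d_t=\binom{N+t-1}t$. By the Cauchy–Schwarz inequality, $\mathbb EP_TP_{T'}\le1/d_t$.

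The matrix $d_t\tau^{[t]}$ therefore has unit diagonal. Its $(T,T')$ entry vanishes unless $T$ and $T'$ agree on the unmarked coordinates. In that case its modulus is at most $|\hat\nu(T_0'-T_0)\,\hat\nu(T_1'-T_1)|$, where $T_b$ is the marked part of $T$ on branch $b$. By Lemma 6, the off-diagonal moduli in each row sum to at most
$$(1+O_t(1/M))^2-1=O_t(1/M).$$
By Gershgorin's theorem, the encoding is a $t$-design with relative error $O_t(1/M)=O_t(2^{-\beta n})$. Taking partial traces shows that it is also a 1-design with this relative error, so Lemma 4 applies.

*The circuit.* Let $X^y$ be the product of the Pauli $X$ operators selected by $y$, and let $G_i=\sum_kw_i(k)|k\rangle\langle k|$. Then
$$X^y\Big(\prod_{i=1}^Le^{-is_iG_i}\Big)X^y=\sum_ke^{-is\cdot w(k\oplus y)}|k\rangle\langle k| .$$
Up to a phase, each factor $X^y$ is a product of $\ell$ single-qubit rotations. So the doubled circuit implements $\Delta$ up to one phase per branch. Including the readout, the number of parameters is
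$$2(L+2\ell)+3\le\frac{4\beta n(t+2)}{\log_2t}+4n+5\le(\beta+\gamma)\Lambda_*$$
for $t\ge t_0(\gamma)$.

Lemmas 3 and 4 give $K^*\ge c(M/N)^2$ with probability $1-O(1/M)$. Since $M\ge2^{\beta n}/4$, this proves (a).

### C. Lower bound for local encoding

Write $|x\rangle=\bigotimes_j|x_j\rangle$, and similarly for $x'$. A $Z$ rotation followed by a $Y$ rotation can send any Bloch vector to the north pole.

On each of qubits 1 and 2, use such a pair to send a direction perpendicular to the Bloch vectors of both $x_j$ and $x_j'$ to the north pole. Both states then have amplitudes of modulus $1/\sqrt2$.

Next take qubit 2 as the branch qubit, and apply a doubled pair of rotations to each qubit $j\ge3$. Choose the angles so that, up to phases, branch 0 sends $|x_j\rangle$ to $|0\rangle$ and branch 1 sends $|x'_j\rangle$ to $|0\rangle$.

Finish with the readout gates and a fixed Hadamard gate on qubit 2, so that $\Pi=|+\rangle\langle+|\otimes(|0\rangle\langle0|)^{\otimes(n-2)}$. The number of parameters is $4+4(n-2)+3=4n-1$.

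Put $\omega=\prod_{j\ge3}|\langle x_j'|x_j\rangle|$. For either sample, qubit 1 contributes a factor $1/2$ to $|\zeta|$. The two branches contribute amplitudes of moduli $1/2$ and $\omega/2$ along $|+\rangle|0\rangle^{\otimes(n-2)}$. Hence
$$|\zeta(x)|,\ |\zeta(x')|\ge(1-\omega)^2/8,$$
and Lemma 3 gives $K^*\ge(1-\omega)^4/32$.

Since $\mathbb E\omega^2=2^{2-n}$, we have $\omega\le1/20$ with probability $1-O(2^{-n})$. On this event $K^*\ge1/40$, which proves (b). ∎
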